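# The limits of coderivative criteria for metric regularity relative to a cone

Claude

*Autonomous unpublished manuscript*

**Abstract** Ngai, Tron and Théra gave a coderivative condition that is sufficient for a convex-valued multifunction to be metrically regular relative to a cone $C$. We determine how much convexity can be exchanged for continuity in an exact criterion of this kind. Consider closed multifunctions that have a concave modulus of Hausdorff continuity $\omega$ and whose values pass within $r\sigma(r)$ of the midpoints of their chords of length $r$. Here $\sigma$ is nondecreasing and $\sigma(r)/r$ is nonincreasing. If $\omega(t)=O(t)$, or if $\int_t^{\omega(t)}\sigma(r)\,dr/r\to0$ as $t\downarrow0$, we characterize regularity relative to $C$ by Fréchet coderivatives in Asplund spaces. In every other case no infinitesimal characterization exists, provided that the range has dimension at least two and the closed convex hull of the unit vectors of $C$ misses the origin. To prove this, we construct two multifunctions on $\mathbb R^2$ in the given class, only one of which is regular relative to $C$. They have the same germs away from the reference point, up to a rearrangement of the domain, and they agree to infinite order at that point.

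**Keywords** Metric regularity relative to a cone · Directional metric regularity · Coderivative · Modulus of nonconvexity · Error bound

**Mathematics Subject Classification** 49J52 · 49J53 · 90C30

## 1 Introduction and preliminaries

The stability of the solutions of an inclusion

$$y\in F(x),\tag{1.1}$$

where $F:X\rightrightarrows Y$ acts between real Banach spaces, is commonly expressed by metric regularity. This property is useful largely because it can be read from infinitesimal data: in Asplund spaces, Fréchet coderivatives characterize it for every multifunction with closed graph [11, Section 4.1].

For problems that are regular only with respect to some perturbations of $y$, a directional version was developed by Arutyunov and Izmailov [2] and by Arutyunov, Avakov and Izmailov [1]. Ioffe [9] placed it in the framework of relative regularity. Ngai, Tron and Théra [7] replaced the direction by a cone. We ask for which multifunctions their notion can still be read from infinitesimal data.

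### Notation

We write $\mathbb B(x,r)$ for an open ball, $\mathbb S_Y$ for the unit sphere of $Y$, $\mathcal H$ for the Hausdorff distance, and $a_+=\max\{a,0\}$. A multifunction is *closed* if its graph $\operatorname{gph}F$ is closed. The reference point is $(x_0,y_0)\in\operatorname{gph}F$. Throughout, $C\subseteq Y$ is a cone, possibly nonconvex, that contains a nonzero vector. We set

$$S_C:=C\cap\mathbb S_Y,\qquad C(\delta):=\{v\in Y:\ d(v,C)\le\delta\|v\|\}.$$

**Definition 1.1** ([7]) The multifunction $F$ is *metrically regular relative to $C$* at $(x_0,y_0)$ if there are $\tau,\delta,\varepsilon>0$ such that

$$d(x,F^{-1}(y))\le\tau\, d(y,F(x))\tag{1.2}$$

whenever

$$x\in\mathbb B(x_0,\varepsilon),\qquad y\in\mathbb B(y_0,\varepsilon)\cap\big(F(x)+C(\delta)\big),\qquad d(y,F(x))<\varepsilon.\tag{1.3}$$

For a single direction, Ngai and Théra [8, Theorem 5] obtained a sufficient condition in terms of the coderivative of $x\mapsto F(x)\times F(x)$. They assumed that $F$ is both pseudo-Lipschitz and convex-valued. Theorem 5.1 of [7] treats cones and removes the first assumption. The condition is also necessary when $F$ has a closed convex graph, or is single-valued and continuous [7, Proposition 5.2].

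Coderivative conditions that do not require convex values are known for the directional regularity of Durea, Panţiruc and Strugariu [5]; see Dinh and Pham [4], and [6] for recent work on that notion. There the residual is a directional minimal time, whereas (1.2) uses the distance to the whole set $F(x)$. The obstruction found below comes from this difference.

To see how far the convexity assumption can be relaxed, we quantify both continuity and convexity. Throughout the paper:

- $\omega:[0,\infty)\to[0,\infty)$ is continuous, concave and nondecreasing, and vanishes exactly at $0$;
- $\sigma:(0,\infty)\to[0,1/2]$ is nondecreasing, and $\sigma(r)/r$ is nonincreasing.

**Definition 1.2** A closed multifunction $F$ belongs to $\mathcal M(\omega,\sigma)$ if, for all $x,x'$ near $x_0$,

$$d(w,F(x'))\le\omega(\|x-x'\|)\quad\text{for all }w\in F(x),\tag{1.4}$$

$$d\Big(\frac{v+w}2,F(x)\Big)\le\sigma(\|v-w\|)\,\|v-w\|\quad\text{for all distinct }v,w\in F(x).\tag{1.5}$$

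The pair $(\omega,\sigma)$ is *balanced* if

$$\sup_{t>0}\frac{\omega(t)}t<\infty\qquad\text{or}\qquad\lim_{t\downarrow0}\int_t^{\omega(t)}\frac{\sigma(r)}r\,dr=0.\tag{1.6}$$

Inequality (1.5) measures nonconvexity by midpoints, as in Balashov and Repovš [3]. The choice $\sigma\equiv0$ means that the values are convex, while $\sigma\equiv1/2$ imposes no restriction.

Our main result, Theorem 5.1, states that (1.6) is the exact boundary. If the pair is balanced, one coderivative condition characterizes regularity relative to $C$ on $\mathcal M(\omega,\sigma)$ in Asplund spaces. If it is not balanced, and

$$\dim Y\ge2,\qquad 0\notin\overline{\operatorname{co}}\,S_C,\tag{1.7}$$

then no infinitesimal condition does so, even for $X=\mathbb R^2$. The term "infinitesimal" is made precise in Definition 2.1. It covers neighborhood and point-based conditions on the coderivatives of all the products $F\times\dots\times F$. For Hölder continuous multifunctions of any order less than one, the dividing condition is $\sigma(r)=o(1/\log(1/r))$. In Asplund spaces, the second assumption in (1.7) excludes only cones for which Definition 1.1 reduces to ordinary metric regularity (Remark 3.1).

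Section 2 collects the tools. Section 3 proves the criterion, and Section 4 contains the construction. Section 5 combines the two and identifies the best error bound that an infinitesimal necessary condition can give when $\sigma$ is constant.

## 2 Basic notions and tools

We denote the Fréchet subdifferential by $\partial$ and the Fréchet normal cone by $N$. The Fréchet coderivative is

$$D^*F(x,y)(y^*):=\{x^*\in X^*:\ (x^*,-y^*)\in N(\operatorname{gph}F,(x,y))\}.$$

Two classical results will be used.

*Ekeland's principle* [11, Theorem 2.26]. Let $f$ be lower semicontinuous and bounded below on a complete metric space $(Z,\varrho)$, and let $f(z)<\infty$. Then some $z_1$ satisfies $f(z_1)+\varrho(z_1,z)\le f(z)$ and minimizes $f+\varrho(\cdot,z_1)$.

*The fuzzy sum rule* [11, Theorem 2.33, applied twice]. On an Asplund space, let $f_1$ be lower semicontinuous and let $f_2,f_3$ be Lipschitz near $\bar z$. Suppose that $f_1+f_2+f_3$ has a finite local minimum at $\bar z$. Then for each $\kappa>0$ there are $z_i\in\mathbb B(\bar z,\kappa)$ and $z_i^*\in\partial f_i(z_i)$ with $\|z_1^*+z_2^*+z_3^*\|<\kappa$.

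The next definition specifies the conditions to which our negative result applies.

**Definition 2.1** Two closed multifunctions $F,\widetilde F:X\rightrightarrows Y$ are *twins at $x_0$* if $F(x_0)=\widetilde F(x_0)$ and there is a map $j:X\to X$, with $j\circ j=\mathrm{id}$ and $j(x_0)=x_0$, such that:

- (T1) for each $x\ne x_0$, one has $\widetilde F(x+\xi)=F(j(x)+\xi)$ for all $\xi$ near $0$;
- (T2) for each $k\in\mathbb N$, one has $\|j(x)-x\|+\mathcal H(F(x),\widetilde F(x))=o(\|x-x_0\|^k)$ as $x\to x_0$.

A condition on a multifunction at $(x_0,y_0)$ is *infinitesimal* if, for every pair of twins at $x_0$, it holds for both or for neither.

**Proposition 2.1** *Let $F,\widetilde F$ be twins at $x_0$, and put $G_k(x):=F(x)^k$ and $\widetilde G_k(x):=\widetilde F(x)^k$. For all $k\ge1$ and $x\in X$, one has $\widetilde G_k(x)=G_k(j(x))$ and*

$$D^*\widetilde G_k(x,\mathbf y)=D^*G_k(j(x),\mathbf y)\quad\text{for all }\mathbf y\in\widetilde G_k(x).$$

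*Proof.* For $x\neq x_0$ this follows from (T1). By (T2), each point $(u,\mathbf v)$ of either graph lies within $o(\|u-x_0\|)$ of the other graph, uniformly in $\mathbf v$. Such an error does not affect the inequality that defines a Fréchet normal at $(x_0,\mathbf y)$. □

Note that $j(x)\to x_0$ if and only if $x\to x_0$. Hence every requirement imposed on the data $\big(F(x),(D^*G_k(x,\cdot))_{k\ge1}\big)$ for all $x$ near $x_0$ is infinitesimal. So is every condition on the limiting coderivatives of the $G_k$ at points above $x_0$. This includes the coderivative conditions of [8, Theorem 5] and [7, Theorem 5.1]. By (T1), graphical derivatives and local slopes at points $x\neq x_0$ correspond as well. Conditions that compare points a positive distance apart, such as the global slope condition in [7, Theorem 3.1], need not be infinitesimal.

For $v\ne0$ put $\alpha(v):=d(v/\|v\|,C)$, so that $v\in C(\delta)$ means $\alpha(v)\le\delta$. The inequality $\big\|v/\|v\|-v'/\|v'\|\big\|\le2\|v-v'\|/\|v\|$ gives, for nonzero $v,v'$,

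$$|\alpha(v)-\alpha(v')|\le\frac{2\|v-v'\|}{\|v\|},\qquad d\Big(\frac v{\|v\|},S_C\Big)\le2\alpha(v).\tag{2.1}$$

The following lemma extends the shortening argument of [7, Lemma 5.1] to nonconvex sets. It uses the repeated bisection familiar from the theory of approximately midconvex functions; see, e.g., [10].

**Lemma 2.1** *Let $F(x)$ be closed and satisfy (1.5), and let $\rho\in(0,1]$. Suppose that $v,w\in F(x)$, $y\in Y$ and $\Lambda>0$ satisfy*

$$0<t:=\|y-v\|\le\Lambda,\qquad y-w\in C(\rho),\qquad\|y-w\|\le\Lambda,\qquad\int_t^{3\Lambda}\frac{\sigma(r)}r\,dr\le\frac\rho{48}.$$

*Then there is $w'\in F(x)$ with $y-w'\in C(2\rho)$ and $\|y-w'\|\le32t/\rho$.*

*Proof.* Put $R:=8t/\rho$. If $\|y-w\|\le2R$, take $w'=w$. Otherwise set $w_0:=w$ and $r_0:=\|v-w_0\|$. Then $R\le r_0\le2\Lambda$, and $\alpha(v-w_0)\le\rho+\rho/4$ by (2.1).

As long as $r_k:=\|v-w_k\|>3R$, choose $w_{k+1}\in F(x)$ with

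$$\|w_{k+1}-(v+w_k)/2\|\le2\sigma(r_k)r_k.$$

When $\sigma(r_k)=0$, this is possible because $F(x)$ is closed. Since $\log(3/2)>1/3$,

$$\sigma(r_k)\le3\int_{r_k}^{3r_k/2}\frac{\sigma(r)}r\,dr.\tag{2.2}$$

By induction, $[r_k,3r_k/2]\subseteq[t,3\Lambda]$, so that $\sigma(r_k)\le1/16$ and $r_k/3\le r_{k+1}\le2r_k/3$. The process therefore stops at an index $n$ with $R\le r_n\le3R$.

The intervals in (2.2) do not overlap, whence $\sum_{k<n}\sigma(r_k)\le\rho/16$. Comparing $v-w_{k+1}$ with $(v-w_k)/2$ in (2.1), we get $\alpha(v-w_{k+1})\le\alpha(v-w_k)+8\sigma(r_k)$. Consequently

$$\alpha(y-w_n)\le\alpha(v-w_n)+\frac{2t}R\le\rho+\frac\rho4+\frac\rho2+\frac\rho4=2\rho.$$

Finally, $\|y-w_n\|\le3R+t\le32t/\rho$. □

The last tool is a directional form of the usual variational argument behind coderivative criteria; compare [4, 5, 11].

**Lemma 2.2** *Let $X,Y$ be Asplund spaces and let $F$ be closed. Let $v\in F(x)$ and $y=v+\lambda b$, where $\lambda>0$ and $\|b\|=1$. Suppose that $d(x,F^{-1}(y))>\lambda/m$ for some $m>0$. Then for each $\eta\in(0,1)$ there are $(u,z)\in\operatorname{gph}F$, $y^*\in\mathbb S_{Y^*}$ and $x^*\in D^*F(u,z)(y^*)$ with*

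$$\|u-x\|<2\lambda/m,\qquad\|z-y\|<2\lambda,\qquad\|x^*\|<m,\qquad\langle y^*,b\rangle<\eta.$$

*Proof.* Choose $\mu\in(m/2,m)$ with $d(x,F^{-1}(y))>\lambda/\mu$, and then $\kappa\in(0,1/2)$ with $(\mu+\kappa)/(1-2\kappa)<m$. On the open cone $\Omega:=\{w\ne0:\ \|w/\|w\|-b\|<\eta\}$ define

$$\Psi(w):=\frac{\|w\|}{1-\eta^{-1}\big\|w/\|w\|-b\big\|}.$$

Set $\Psi(0):=0$, and $\Psi:=+\infty$ elsewhere. This function is lower semicontinuous, positively homogeneous, and locally Lipschitz on $\Omega$. It satisfies $\Psi\ge\|\cdot\|$ and $\Psi(y-v)=\lambda$.

Apply Ekeland's principle to $(u,z)\mapsto\Psi(y-z)$ on $\operatorname{gph}F$, with the metric $\mu\|u-u'\|+\kappa\|z-z'\|$ and the starting point $(x,v)$. We obtain a point $(u_1,z_1)$ with $\Psi(y-z_1)+\mu\|u_1-x\|\le\lambda$ that minimizes

$$\Psi(y-z)+\mu\|u-u_1\|+\kappa\|z-z_1\|$$

over $\operatorname{gph}F$. Since $\|u_1-x\|\le\lambda/\mu$, we have $z_1\ne y$. Thus $y-z_1\in\Omega$ and $\|y-z_1\|\le\lambda$.

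The fuzzy sum rule now gives $(u,z)\in\operatorname{gph}F$ satisfying the first two required inequalities, together with $x_1^*\in D^*F(u,z)(y_1^*)$, $w\in\Omega$ and $p\in\partial\Psi(w)$ such that

$$\|x_1^*\|\le\mu+\kappa,\qquad\|y_1^*+p\|\le2\kappa.$$

Homogeneity gives $\langle p,w\rangle=\Psi(w)\ge\|w\|$, so $\langle y_1^*,w/\|w\|\rangle\le-(1-2\kappa)$. In particular $\|y_1^*\|\ge1-2\kappa$. Dividing $(x_1^*,y_1^*)$ by $\|y_1^*\|$ gives a pair $(x^*,y^*)$ with $\|x^*\|<m$ and $\langle y^*,b\rangle\le\|b-w/\|w\|\|<\eta$. □

## 3 A coderivative criterion for metric regularity relative to a cone

We consider the following condition. By Proposition 2.1 it is infinitesimal.

**Condition (H).** There are $m,\delta,\varepsilon>0$ with the following property. Let $(x,y)\in\operatorname{gph}F\cap(\mathbb B(x_0,\varepsilon)\times\mathbb B(y_0,\varepsilon))$, $y^*\in\mathbb S_{Y^*}$ and $x^*\in D^*F(x,y)(y^*)$. Then $\|x^*\|\ge m$ in each of two cases:

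- (a) $\langle y^*,a\rangle\le\delta$ for some $a\in S_C$;
- (b) $y-w\in C(\delta)$ for some $w\in F(x)\setminus\{y\}$.

Case (a) tests some multipliers at all points. Case (b) tests all multipliers, but only at points that can be reached along $C(\delta)$ from another point of the same value.

**Proposition 3.1** *In arbitrary Banach spaces, metric regularity relative to $C$ at $(x_0,y_0)$ implies (H).*

*Proof.* Let Definition 1.1 hold with constants $\tau$, $\delta_0\le1$ and $\varepsilon$. Put $\delta:=\delta_0/4$, and take $x,y,x^*,y^*$ as in (H).

Call $b\in Y$ admissible if $y+tb\in F(x)+C(\delta_0)$ for all small $t>0$. For such $b$ and small $t$, (1.2) gives $u_t\in F^{-1}(y+tb)$ with $\|u_t-x\|\le\tau t\|b\|+t^2$. Since $\langle x^*,u_t-x\rangle-t\langle y^*,b\rangle\le o(t)$, we obtain

$$-\langle y^*,b\rangle\le\tau\|b\|\,\|x^*\|.\tag{3.1}$$

In case (b), every $b$ is admissible by (2.1), and so $\|x^*\|\ge1/\tau$.

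In case (a), take $b=a+2\delta z$ with $\|z\|\le1$. Then $1/2\le\|b\|\le2$ and $d(b,C)\le2\delta$, so $b\in C(\delta_0)$ and $b$ is admissible. Taking the supremum over $z$ in (3.1) gives $\delta\le2\tau\|x^*\|$. Thus (H) holds with $m=\delta/(2\tau)$. □

**Theorem 3.1** *Let $X,Y$ be Asplund spaces, and let $F$ be a closed multifunction satisfying (H).*

*(i) If (1.4) holds near $x_0$, there are $K,\delta,\varepsilon>0$ such that (1.3) implies*

$$d(x,F^{-1}(y))\le K\,\omega\big(d(y,F(x))\big).\tag{3.2}$$

*(ii) If $F\in\mathcal M(\omega,\sigma)$ for a balanced pair, then $F$ is metrically regular relative to $C$ at $(x_0,y_0)$.*

*(iii) If $F(x)$ is convex for $x$ near $x_0$, the conclusion of (ii) holds without any continuity assumption, and only case (a) of (H) is needed.*

*Proof.* Let $m,\delta,\varepsilon$ be the constants of (H). We may assume that $m,\delta\le1$ and that the hypotheses on $F$ hold on $\mathbb B(x_0,\varepsilon)$. Put $\rho:=\delta/8$. Fix $x\in\mathbb B(x_0,\varepsilon/2)$ and $y\in\mathbb B(y_0,\varepsilon/2)\setminus F(x)$.

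**Claim 1.** *If $w\in F(x)$, $y-w\in C(2\rho)$ and $\|y-w\|\le m\varepsilon/4$, then $d(x,F^{-1}(y))\le\|y-w\|/m$.*

Put $b:=(y-w)/\|y-w\|$. By (2.1), there is $a\in S_C$ with $\|a-b\|<3\delta/4$. If the claim fails, Lemma 2.2 with $\eta=\delta/4$ gives a coderivative pair, at a point of $\mathbb B(x_0,\varepsilon)\times\mathbb B(y_0,\varepsilon)$, with $\|x^*\|<m$ and $\langle y^*,a\rangle<\delta$. This contradicts case (a).

For the rest of the proof, let $v,w\in F(x)$ with $y-w\in C(\rho)$, and put $t:=\|y-v\|$. When (1.4) holds, set

$$\Lambda(t):=\rho^{-1}\big(3t+\omega(2t/m)\big).$$

By concavity, there is $K_0\ge1$ with $\Lambda(t)\le K_0\omega(t)$ for $t\le1$.

**Claim 2.** *If (1.4) holds, $t\le m\varepsilon/4$ and $\|y-w\|\ge\Lambda(t)$, then $d(x,F^{-1}(y))\le t/m$.*

Otherwise Lemma 2.2, applied at $(x,v)$, gives $(u,z)\in\operatorname{gph}F$ and $x^*\in D^*F(u,z)(y^*)$ with

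$$\|y^*\|=1,\qquad\|x^*\|<m,\qquad\|u-x\|<2t/m,\qquad\|z-y\|<2t.$$

Choose $w'\in F(u)$ with $\|w'-w\|\le\omega(2t/m)+t$. Then $\|(z-w')-(y-w)\|\le\rho\|y-w\|$. Hence $z\ne w'$, and $z-w'\in C(3\rho)\subseteq C(\delta)$ by (2.1). This contradicts case (b).

Below, "small $t$" refers to a bound that does not depend on $x,y,v,w$.

(i) Use Claim 1 if $\|y-w\|<\Lambda(t)$, and Claim 2 otherwise. For small $t$, both give $d(x,F^{-1}(y))\le K_0\omega(t)/m$. Letting $t$ tend to $d(y,F(x))$ proves (3.2), with $\rho$ as the cone parameter.

(ii) If $\omega(t)/t$ is bounded, apply (i). Otherwise $\omega(t)/t\to\infty$ as $t\downarrow0$. The integral in (1.6) is at least $\sigma(0+)\log(\omega(t)/t)$, so $\sigma(0+)=0$. It follows that

$$\int_t^{3\Lambda(t)}\frac{\sigma(r)}r\,dr\le\int_t^{\omega(t)}\frac{\sigma(r)}r\,dr+\sigma\big(3K_0\omega(t)\big)\log(3K_0)\longrightarrow0.$$

Let $t$ be small. If $\|y-w\|\ge\Lambda(t)$, use Claim 2. If not, use Lemma 2.1 and then Claim 1. In both cases,

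$$d(x,F^{-1}(y))\le\frac{32}{m\rho}\,t.\tag{3.3}$$

It remains to let $t$ tend to $d(y,F(x))$.

(iii) With $\sigma\equiv0$, Lemma 2.1 applies however large $\|y-w\|$ is. Together with Claim 1, it gives (3.3) for small $t$. □

**Remark 3.1** If $0\in\overline{\operatorname{co}}\,S_C$, every $y^*\in\mathbb S_{Y^*}$ falls under case (a). For closed multifunctions between Asplund spaces, Proposition 3.1 and Lemma 2.2 then show that regularity relative to $C$ is the same as ordinary metric regularity.

**Remark 3.2** The condition of [7, Theorem 5.1] bounds the elements of $D^*G_2(x,y_1,y_2)(y_1^*,y_2^*)$ away from zero, near $(x_0,y_0,y_0)$, when

$$\|y_1^*+y_2^*\|=1,\qquad\langle y_1^*,a\rangle\le\delta,\qquad|\langle y_2^*,a\rangle|\le\delta\quad\text{for some }a\in S_C.\tag{3.4}$$

We read the inequality for $y_1^*$ as one-sided, as it is in the proof of that theorem and in [8]. Taking $y_1=y_2$ and $y_2^*=0$ shows that this condition implies case (a) of (H). Thus (iii) contains the qualitative part of that theorem, although (3.3) does not recover its modulus $m^{-1}$.

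Unlike (H), that condition is not necessary for convex-valued multifunctions. In the Euclidean plane, let $C=\mathbb R_+(0,1)$ and $F(x)=\{tx:\ 1\le t\le2\}$. Since $\|x-y/t\|\le\|tx-y\|$, inequality (1.2) holds everywhere with $\tau=1$. Now let $p=(1,0)$ and $x=sp$ with $s>0$. On $\operatorname{gph}G_2$, the function $\langle p,y_1-2y_2\rangle$ has a local maximum at $(x,2x,x)$. Hence $0\in D^*G_2(x,2x,x)(-p,2p)$, while $(-p,2p)$ satisfies (3.4) for every $\delta>0$.

## 4 Twins with different regularity relative to a cone

In this section $\mathbb R^2$ carries the maximum norm, and the reference point is $(0,0)$. We first choose coordinates adapted to $C$.

**Lemma 4.1** *Assume (1.7). For every $\kappa>0$ there are $h^*,s^*\in Y^*$, $a\in S_C$, $e\in Y$ and $\delta>0$ such that*

$$\|s^*\|=s^*(a)=1,\qquad h^*(a)\le4,\qquad s^*(e)=0,\qquad h^*(e)=1,\qquad\|e\|\le\kappa,$$

$$h^*(v)\ge\|v\|\quad\text{for all }v\in C(\delta).\tag{4.1}$$

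*Proof.* The function $\nu(y^*):=\inf_{a\in S_C}\langle y^*,a\rangle$ is continuous on the connected set $\mathbb S_{Y^*}$. By separation it is positive at some point, and it is then negative at the opposite point. Hence there is $y^*\in\mathbb S_{Y^*}$ with $0<c:=\nu(y^*)\le\min\{1/5,\kappa/2\}$.

Put $h^*:=2y^*/c$, so that $\inf_{S_C}h^*=2$. By (2.1), inequality (4.1) holds with $\delta:=c/4$. Choose $a\in S_C$ with $h^*(a)\le4$, and let $s^*$ be a norming functional for $a$.

Finally, take a unit vector $b$ with $h^*(b)\ge2/c-1$, and set $b':=b-s^*(b)a$. Then $s^*(b')=0$, $\|b'\|\le2$ and $h^*(b')\ge2/c-5\ge1/c$. The vector $e:=b'/h^*(b')$ has the required properties. □

The boundaries of our values will be built from odd functions whose slope changes slowly across many scales. Their small second differences reflect the classical behavior of $s\log|s|$ in Zygmund's theory [13].

**Lemma 4.2** *Let $\gamma>0$ and $0<\ell<\lambda$, and suppose that*

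$$I:=\int_\ell^\lambda\frac{\sigma(r)}r\,dr\ge\max\{\gamma,3\sigma(\lambda)\}.\tag{4.2}$$

*Then there are odd $C^1$ functions $P,Q:\mathbb R\to\mathbb R$ and numbers $b,\bar r\in[\ell,\lambda]$ such that:*

*(i) $0\le P'\le1$, $0\le Q'\le10$, $|P|\le\lambda$ and $|Q|\le10\lambda$;*

*(ii) $P(s)=s$ for $|s|\le\ell$, $P'(s)=0$ for $|s|\ge b$, and $Q(s)=0$ for $|s|\le b$;*

*(iii) $Q(\bar r)\ge5\bar r$;*

*(iv) with $M:=40/\gamma$, both $f=P$ and $f=Q$ satisfy*

$$|f(s+t)+f(s-t)-2f(s)|\le36M\,t\,\sigma(t)\quad\text{for all }s\in\mathbb R,\ t>0.$$

*Proof.* Let $\theta(r):=I^{-1}\int_\ell^r\sigma(q)\,dq/q$ on $[\ell,\lambda]$. Extend it by $0$ on $[0,\ell]$ and by $1$ on $[\lambda,\infty)$. Let $g_P,g_Q$ be the piecewise affine functions on $[0,1]$ with the following nodes and values.

| | $0$ | $1/4$ | $1/2$ | $3/4$ | $1$ |
|---|---|---|---|---|---|
| $g_P$ | $1$ | $0$ | $0$ | $0$ | $0$ |
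| $g_Q$ | $0$ | $0$ | $10$ | $10$ | $0$ |

For $f\in\{P,Q\}$, put $\beta_f:=g_f\circ\theta$ and $f(s):=\int_0^s\beta_f(|r|)\,dr$. Choose $b,\bar r$ with $\theta(b)=1/4$ and $\theta(\bar r)=3/4$. Properties (i) and (ii) follow directly.

By (4.2), $\theta(\bar r)-\theta(\bar r/2)\le I^{-1}\sigma(\lambda)\log2<1/4$. Therefore $Q'=10$ on $[\bar r/2,\bar r]$, which gives (iii).

For (iv), note that $\beta_f$ is Lipschitz and $|\beta_f'(r)|\le M\sigma(r)/r$ almost everywhere. If $|s|\ge2t$, then $f'$ has Lipschitz constant $M\sigma(t)/t$ on $[s-t,s+t]$, and the second difference is at most $Mt\sigma(t)$ in absolute value.

If $|s|<2t$, the three points lie in $[-3t,3t]$. For $u$ in this interval,

$$|f(u)-\beta_f(3t)u|\le\int_0^{3t}\!\!\int_r^{3t}\frac{M\sigma(q)}q\,dq\,dr=M\int_0^{3t}\sigma(q)\,dq\le9Mt\sigma(t).$$

Second differences vanish on linear functions, so (iv) follows. □

**Theorem 4.1** *Let $Y$ be a Banach space and $C$ a cone satisfying (1.7). Suppose that $(\omega,\sigma)$ is not balanced. Then there are $F,\widetilde F:\mathbb R^2\rightrightarrows Y$ in $\mathcal M(\omega,\sigma)$, with $0\in F(0)$, that are twins at $0$ and have the following properties.*

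*(i) For some $\tau,\delta>0$, $F$ satisfies (1.2) for all $x\in\mathbb R^2$ and all $y\in F(x)+C(\delta)$.*

*(ii) There are $q_n\to0$ and $y_n\to0$ such that $y_n\in\widetilde F(q_n)+C$ and*

$$0<d(y_n,\widetilde F(q_n))\to0,\qquad\frac{d(q_n,\widetilde F^{-1}(y_n))}{d(y_n,\widetilde F(q_n))}\to\infty.$$

*In particular, $F$ is metrically regular relative to $C$ at $(0,0)$, and $\widetilde F$ is not. If $\sigma$ is constant, one can also arrange that*

$$d(q_n,\widetilde F^{-1}(y_n))\ge\tfrac1{21}\,\omega\big(d(y_n,\widetilde F(q_n))\big).\tag{4.3}$$

The construction places two sites $p_n,q_n$ at each scale. They look the same nearby, but the boundary of the value can be lowered much further at $p_n$ than at $q_n$. A deformation supported on a thin set creates points of $F(x)+C$ outside $F(x)$. It is harmless at $p_n$ and destroys regularity at $q_n$. Exchanging pieces with identical surroundings is a device also used to produce different strings with the same short substrings; see Ukkonen [12].

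*Proof.* **Step 1: the scales.** Since the pair is not balanced, $\omega(t)/t\to\infty$ as $t\downarrow0$. Moreover, there are $\gamma>0$ and $\eta_n\downarrow0$ such that, with $\lambda_n:=\omega(\eta_n)$,

$$\int_{\eta_n}^{\lambda_n}\frac{\sigma(r)}r\,dr\ge2\gamma.$$

Put $\ell_n:=\sqrt{\eta_n\lambda_n}$. Then $\ell_n/\eta_n=\lambda_n/\ell_n\to\infty$. Because $\sigma$ is nondecreasing, $I_n:=\int_{\ell_n}^{\lambda_n}\sigma(r)\,dr/r\ge\gamma$. If $\sigma(0+)=0$, then $\sigma(\lambda_n)\to0$; otherwise $I_n\to\infty$. In both cases (4.2) holds for large $n$.

When $\sigma$ is constant, it is positive, and we take instead $\ell_n:=\lambda_n/21$ and $\gamma:=3\sigma$. Again $\ell_n/\eta_n\to\infty$, and (4.2) holds because $\log21>3$.

Passing to a subsequence, we may assume for all $n\ge1$ that (4.2) holds and that

$$3\eta_n\le\ell_n<\lambda_n\le10^{-4}\,2^{-n^2}.\tag{4.4}$$

Let $P_n,Q_n,b_n,\bar r_n$ be given by Lemma 4.2. Put $K_1:=40+19/\omega(1)$, and take $h^*,s^*,a,e,\delta$ from Lemma 4.1 with

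$$\kappa:=\min\{1/3,\ 1/K_1,\ 1/(36M)\}.$$

**Step 2: the multifunctions.** Put $p_n:=(0,2^{-n})$ and $q_n:=p_n+(0,250\lambda_n)$. For $\xi=(\xi_1,\xi_2)$ define

$$\chi_n(\xi):=\min\Big\{1,\Big(2-\frac{\|\xi\|}{60\lambda_n}\Big)_+\Big\},\qquad A_n(\xi):=\Big(1-\frac{|\xi_1|}{20\lambda_n}-\frac{|\xi_2|}{\eta_n}\Big)_+.$$

By (4.4), the closed squares of radius $120\lambda_n$ about the points $p_n$ and $q_n$, $n\ge1$, are pairwise disjoint. Define

$$\begin{aligned}\phi_0(x,s):=s&+\sum_n\chi_n(x-p_n)\big[(x-p_n)_2-P_n(s)\big]\\&+\sum_n\chi_n(x-q_n)\big[\max\{(x-q_n)_2,-2\eta_n\}-P_n(s)\big],\end{aligned}$$

$$\phi(x,s):=\phi_0(x,s)+\sum_nA_n(x-p_n)Q_n(s),$$

$$\widetilde\phi(x,s):=\phi_0(x,s)+\sum_nA_n(x-q_n)Q_n(s).$$

The two multifunctions are

$$F(x):=\{y:\ h^*(y)\ge\phi(x,s^*(y)-x_1)\},\qquad\widetilde F(x):=\{y:\ h^*(y)\ge\widetilde\phi(x,s^*(y)-x_1)\}.$$

Clearly $0\in F(0)=\widetilde F(0)$. By Lemma 4.2(i), $\phi_0(x,\cdot)$ is $1$-Lipschitz, while $\phi(x,\cdot)$ and $\widetilde\phi(x,\cdot)$ are $11$-Lipschitz.

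Write $\Delta(x,y):=\phi(x,s^*(y)-x_1)-h^*(y)$. This function is Lipschitz in $y$ with constant $\|h^*\|+11$, and $\Delta(x,y+te)=\Delta(x,y)-t$. Hence

$$\frac{\Delta(x,y)_+}{\|h^*\|+11}\le d(y,F(x))\le\kappa\,\Delta(x,y)_+.\tag{4.5}$$

The same estimates hold for $\widetilde F$, with $\widetilde\phi$ in place of $\phi$.

**Step 3: membership in $\mathcal M(\omega,\sigma)$.** We treat $F$; the argument for $\widetilde F$ is identical. Let $t:=\|x-x'\|\le1$.

Each bracket in $\phi_0$ is $1$-Lipschitz in $x$ and is bounded by $121\lambda_n$ in absolute value on the support of its cutoff. Each summand of $\phi_0$ is therefore $4$-Lipschitz in $x$. Next, $\lambda_n=\omega(\eta_n)$ and the concavity of $\omega$ give

$$|A_n(x-p_n)-A_n(x'-p_n)|\,|Q_n(s)|\le10\lambda_n\min\{1,2t/\eta_n\}\le20\,\omega(t).$$

At most two of the squares contain $x$ or $x'$. Taking into account the shift by $x_1$, we obtain

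$$|\Delta(x,y)-\Delta(x',y)|\le8t+40\,\omega(t)+11t\le K_1\omega(t).$$

Thus $\Delta$ is continuous, $F$ is closed, and (1.4) follows from (4.5).

Now let $v,w\in F(x)$ be distinct, and put $r:=\|v-w\|$. The function $\phi(x,\cdot)$ is an affine function plus multiples of one $P_n$ and one $Q_n$, with coefficients in $[-1,1]$. Since $|s^*(v-w)|\le r$, Lemma 4.2(iv) yields

$$\Delta\Big(x,\frac{v+w}2\Big)\le\frac{\Delta(x,v)+\Delta(x,w)}2+36M\,r\sigma(r)\le36M\,r\sigma(r).$$

By (4.5), this proves (1.5).

**Step 4: $F$ and $\widetilde F$ are twins.** Let $E_n$ be the closed support of $A_n$. Let $j$ exchange $p_n+\xi$ and $q_n+\xi$ for all $\xi\in E_n$ and all $n$, and let it fix every other point.

On the neighborhood $\{|\xi_1|<60\lambda_n,\ |\xi_2|<2\eta_n\}$ of $E_n$, we have $\phi_0(p_n+\xi,\cdot)=\phi_0(q_n+\xi,\cdot)$. The points $p_n$ and $q_n$ have the same first coordinate, so on that neighborhood

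$$\widetilde F(q_n+\xi)=F(p_n+\xi),\qquad\widetilde F(p_n+\xi)=F(q_n+\xi).$$

The compact sets $p_n+E_n$ and $q_n+E_n$ accumulate only at $0$. Hence $F$ and $\widetilde F$ coincide near every nonzero point outside them. This proves (T1).

On these two sets, $\|x\|\ge2^{-n-1}$, $\|j(x)-x\|=250\lambda_n$ and $\mathcal H(F(x),\widetilde F(x))\le10\kappa\lambda_n$. Outside their union over all $n$, the last two quantities vanish. Thus (T2) follows from (4.4).

**Step 5: proof of (i).** Let $y=w+v\notin F(x)$, with $w\in F(x)$ and $v\in C(\delta)$. Put $s:=s^*(y)-x_1$ and $\Delta_0:=\Delta(x,y)>0$. By (4.1),

$$\Delta_0\le\phi(x,s)-\phi(x,s-s^*(v))-|s^*(v)|.$$

Since $\phi_0(x,\cdot)$ is $1$-Lipschitz, there must be an $n$ with $A_n(x-p_n)>0$. For this $n$,

$$\|x-p_n\|\le20\lambda_n,\qquad\Delta_0\le2\sup|Q_n|\le20\lambda_n.\tag{4.6}$$

For $\|\xi\|\le60\lambda_n$, writing $s(\xi):=s^*(y)-\xi_1$, we have

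$$\Delta(p_n+\xi,y)=\xi_2+s(\xi)-P_n(s(\xi))+A_n(\xi)Q_n(s(\xi))-h^*(y).\tag{4.7}$$

Start at $\xi=x-p_n$ and move at unit speed for a total time $2\Delta_0$, as follows. While $|s(\xi)|>b_n$, increase $\xi_1$. As soon as $|s(\xi)|\le b_n$, keep $\xi_1$ fixed and decrease $\xi_2$. By (4.6), the path stays in the square where (4.7) is valid.

On the first leg $P_n'=0$. The derivative of (4.7) along the path is therefore, almost everywhere,

$$-1-A_nQ_n'+\frac{\partial A_n}{\partial\xi_1}\,Q_n\le-1+\frac{10\lambda_n}{20\lambda_n}=-\frac12.$$

On the second leg $Q_n(s(\xi))=0$, and the derivative is $-1$. The endpoint $x'=p_n+\xi$ thus satisfies $\Delta(x',y)\le0$, that is, $y\in F(x')$. By (4.5),

$$d(x,F^{-1}(y))\le2\Delta_0\le2(\|h^*\|+11)\,d(y,F(x)).$$

**Step 6: proof of (ii).** Put $y_n:=-3\eta_ne$, so that $s^*(y_n)=0$ and $h^*(y_n)=-3\eta_n$. Since $\widetilde\phi(q_n,0)=0$, we have $0\in\widetilde F(q_n)$ and $y_n\notin\widetilde F(q_n)$. Hence

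$$0<d(y_n,\widetilde F(q_n))\le3\kappa\eta_n\le\eta_n.\tag{4.8}$$

By Lemma 4.2 and the inequalities $3\eta_n\le\ell_n\le\bar r_n$,

$$\widetilde\phi(q_n,-\bar r_n)=-\bar r_n+P_n(\bar r_n)-Q_n(\bar r_n)\le-5\bar r_n\le-3\eta_n-4\bar r_n\le h^*(y_n-\bar r_na).$$

Since $s^*(y_n-\bar r_na)=-\bar r_n$, this says that $y_n-\bar r_na\in\widetilde F(q_n)$. Therefore $y_n\in\widetilde F(q_n)+C$.

Finally, if $\|\xi\|\le\ell_n$, Lemma 4.2(ii) gives

$$\widetilde\phi(q_n+\xi,-\xi_1)=\max\{\xi_2,-2\eta_n\}>h^*(y_n).$$

Thus $d(q_n,\widetilde F^{-1}(y_n))\ge\ell_n$. Together with (4.8) and $\ell_n/\eta_n\to\infty$, this proves (ii). When $\sigma$ is constant, $\ell_n=\omega(\eta_n)/21$, and (4.3) follows as well. □

**Remark 4.1** By (i) and (T1), $\widetilde F$ is metrically regular relative to $C$, with the same $\tau$ and $\delta$, at every point $(x,y)$ of its graph with $x\ne0$. Only the radius $\varepsilon$ depends on the point.

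**Remark 4.2** The value $F(x)$ is the image of the half-space $\{h^*\ge0\}$ under the homeomorphism $y\mapsto y+\phi(x,s^*(y)-x_1)e$, and similarly for $\widetilde F(x)$. This homeomorphism differs from the identity by a $C^1$ map with Lipschitz constant at most $11\kappa$. The number $\kappa$ can be taken arbitrarily small.

## 5 Existence of infinitesimal characterizations

The two preceding sections give the announced dichotomy.

**Theorem 5.1** *Let $Y$ be an Asplund space and $C\subseteq Y$ a cone satisfying (1.7). Let $\omega,\sigma$ be moduli as in Section 1. The following statements are equivalent.*

*(i) The pair $(\omega,\sigma)$ is balanced.*

*(ii) For every Asplund space $X$ and every $F:X\rightrightarrows Y$ in $\mathcal M(\omega,\sigma)$, metric regularity relative to $C$ at $(x_0,y_0)$ is equivalent to (H).*

*(iii) There is an infinitesimal condition that is equivalent to metric regularity relative to $C$ at $(0,0)$ for all $F:\mathbb R^2\rightrightarrows Y$ in $\mathcal M(\omega,\sigma)$ with $0\in F(0)$.*

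*Proof.* Proposition 3.1 and Theorem 3.1(ii) give (i) ⇒ (ii). Since (H) is infinitesimal, (ii) implies (iii). If (i) fails, an infinitesimal condition takes the same value on the two multifunctions of Theorem 4.1, and exactly one of them is regular relative to $C$. Hence (iii) fails. □

**Corollary 5.1** *Under the assumptions of Theorem 5.1, the following hold.*

*(i) If $\sigma$ is a positive constant, an infinitesimal characterization on $\mathcal M(\omega,\sigma)$ exists if and only if $\omega(t)=O(t)$.*

*(ii) If $\omega(t)=t^\beta$ with $0<\beta<1$, one exists if and only if $\sigma(r)\log(1/r)\to0$ as $r\downarrow0$.*

*(iii) If $\omega(t)=t\log(1/t)$ near $0$, one exists if and only if $\sigma(r)\log\log(1/r)\to0$ as $r\downarrow0$.*

*(iv) If $\int_0^1\sigma(r)\,dr/r<\infty$, one exists for every $\omega$.*

*Proof.* Statements (i) and (iv) follow directly from (1.6). For the others, note that whenever $\omega(t)\ge t$,

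$$\sigma(t)\log\frac{\omega(t)}t\le\int_t^{\omega(t)}\frac{\sigma(r)}r\,dr\le\sigma(\omega(t))\log\frac{\omega(t)}t.$$

In (ii), $\log(\omega(t)/t)$ is a positive constant multiple of both $\log(1/t)$ and $\log(1/\omega(t))$. In (iii), it equals $\log\log(1/t)$, which is asymptotic to $\log\log(1/\omega(t))$. □

When the linear estimate cannot be characterized, (H) still yields the error bound (3.2). For constant $\sigma$, which includes the case of unrestricted values, no infinitesimal necessary condition gives a better order.

**Corollary 5.2** *Under the assumptions of Theorem 5.1, let $\sigma$ be a positive constant and let $\omega(t)/t\to\infty$ as $t\downarrow0$. Suppose that an infinitesimal condition holds for every $F:\mathbb R^2\rightrightarrows Y$ in $\mathcal M(\omega,\sigma)$ that is metrically regular relative to $C$ at $(0,0)$. Then it also holds for some $\widetilde F$ in this class that admits no estimate*

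$$d(x,\widetilde F^{-1}(y))\le\psi\big(d(y,\widetilde F(x))\big),\qquad\psi(t)=o(\omega(t))\ \text{ as }t\downarrow0,$$

*on any set of the form (1.3).*

*Proof.* Take the twins of Theorem 4.1 that satisfy (4.3). The condition holds for $F$, and hence for $\widetilde F$. The points $(q_n,y_n)$ eventually belong to every set of the form (1.3) for $\widetilde F$, so (4.3) rules out the estimate. □

## References

1. A. V. Arutyunov, E. R. Avakov, and A. F. Izmailov. Directional regularity and metric regularity. *SIAM J. Optim.*, 18(3):810–833, 2007.
2. A. V. Arutyunov and A. F. Izmailov. Directional stability theorem and directional metric regularity. *Math. Oper. Res.*, 31(3):526–543, 2006.
3. M. V. Balashov and D. Repovš. Weakly convex sets and modulus of nonconvexity. arXiv:1007.0162, 2010.
4. S. T. Dinh and T. S. Pham. Characterizations of directional openness for set-valued mappings. arXiv:2207.12240, 2022.
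5. M. Durea, M. Panţiruc, and R. Strugariu. A new type of directional regularity for mappings and applications to optimization. *SIAM J. Optim.*, 27(2):1204–1229, 2017.
6. M. Durea, Nguyen Huu Tron, and M. Théra. Nonlinear and orbital directional regularities for set-valued mappings and applications to fixed points. arXiv:2608.06858, 2026.
7. Huynh Van Ngai, Nguyen Huu Tron, and M. Théra. Metric regularity relative to a cone. *Vietnam J. Math.*, 47, 2019. Statement numbers refer to the manuscript version.
8. Huynh Van Ngai and M. Théra. Directional metric regularity of multifunctions. *Math. Oper. Res.*, 40(4):969–991, 2015. Statement numbers refer to arXiv:1304.7748.
9. A. D. Ioffe. On regularity concepts in variational analysis. *J. Fixed Point Theory Appl.*, 8(2):339–363, 2010.
10. J. Makó and Zs. Páles. On $\varphi$-convexity. arXiv:1211.4599, 2012.
11. B. S. Mordukhovich. *Variational Analysis and Generalized Differentiation. I: Basic Theory*. Springer, Berlin, 2006.
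12. E. Ukkonen. Approximate string-matching with $q$-grams and maximal matches. *Theoret. Comput. Sci.*, 92(1):191–211, 1992.
13. A. Zygmund. Smooth functions. *Duke Math. J.*, 12:47–76, 1945.
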